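\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\PPP}{\mathcal{P}}
\newcommand{\III}{\mathcal{I}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\up}{\overline{\ell}}
\newcommand{\low}{\underline{\ell}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Competing with discontinuous prediction strategies:\\
binary search is the only obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Assuming only that the loss is bounded, Borel, and of the first Baire class
  in the parameter of the benchmark rule, we prove a dichotomy.
  Either one can compete with every Borel part of the benchmark class
  by drawing rules from that part at random,
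  or the game contains one of two explicit forms of binary search.
  For classes of finite fat-shattering dimension
  we also give a criterion for the class itself.
  In regression we find the two minimal Borel classes
  with which no strategy can compete.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In universal prediction of individual sequences \cite{CBL}
one looks for a strategy whose average loss is asymptotically
no larger than that of each rule in a benchmark class, whatever the data.
Vovk \cite{Vovk} took up the problem of competing with discontinuous rules,
with Skorokhod's space as his model.
His strategies compete with arbitrary rules
applied to finitely many bits of the signal,
provided the loss is equicontinuous in the prediction.
These two restrictions make the benchmark class separable,
so that it is enough to merge countably many experts.
This paper drops both restrictions and determines what can then go wrong.

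One obstacle is well known:
Reality can conduct a binary search for a real number,
always moving to the half that Predictor has neglected.
This is why threshold functions cannot be learnt on-line \cite{Littlestone},
and the same device gives the linear lower bound for bilateral trade \cite{trade}.
Our main result, Theorem \ref{thm:main}, says that there is no other obstacle.
If a game of prediction contains neither of two explicit forms of binary search,
Predictor has a universal randomized strategy.
The theorem needs no convexity, compactness, or finiteness of any dimension,
and it allows the discontinuities found in classification,
auctions, and games of timing.
Without signals it becomes a statement about repeated games:
among the bounded Borel games of the first Baire class in the player's action,
it characterizes those in all of whose Borel subgames
the player can avoid regret against each fixed action.
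For finite games this possibility is Hannan's theorem \cite{Hannan}.

Most earlier work asks for regret bounds that are uniform over the class.
These are governed by Littlestone's dimension and its relatives
\cite{Littlestone,BPS,RST,Raman};
strategies that randomize within a class of finite dimension
are constructed in \cite{HLM,DG}.
For binary labels consistent with the class,
criteria without uniformity are given by Bousquet et al.\ \cite{Bousquet}
and Lu \cite{Lu1,Lu2}.
There Predictor is not confined to the class,
and Reality can exploit any disagreement between two rules.
Neither is true of a general game, and Littlestone trees no longer decide the matter.
For example, the game of naming the larger real number
has an infinite Littlestone tree with all branches realized,
and yet naming $n$ on round $n$ is universal.
The result closest in form to Theorem \ref{thm:main}
is that of Hanneke, Livni, and Moran \cite{HLM},
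by which naming the larger integer
is the only obstacle to the minimax theorem in win--lose games.

Canonical patterns on the binary tree
are familiar from the study of non-separable function spaces and analytic gaps
\cite{Stegall,ADK,AT},
and the reduction to two patterns in Theorem \ref{thm:regression}
is close to those results.
Two further steps are needed for general games:
replacing a generic prediction by a countably additive mixture
(Lemma \ref{lem:transfer}),
and passing from Reality's advantage over mixtures
to an advantage over individual rules
(Lemmas \ref{lem:star} and \ref{lem:ramsey}).

Section \ref{sec:results} contains the definitions
and Theorems \ref{thm:main}--\ref{thm:regression},
which are proved in Sections \ref{sec:proof-main}--\ref{sec:proof-regression}.
Standard facts of descriptive set theory are quoted from \cite{Kechris}.

\section{Main results}
\label{sec:results}

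We use the perfect-information protocol of \cite{Vovk}.

\bigskip
\noindent
\textsc{Prediction protocol}\nopagebreak
\begin{tabbing}
  \qquad\=\qquad\kill
  FOR $n=1,2,\dots$:\\
  \> Reality reveals a signal $x_n\in\XX$.\\
  \> Predictor outputs a prediction $\gamma_n\in\Gamma$.\\
  \> Reality reveals an observation $y_n\in\YY$.\\
  END FOR.
\end{tabbing}

\noindent
The loss function is bounded, and we scale it so that
$\lambda:\Gamma\times\YY\to[0,1]$.
A \emph{benchmark class} is a family of Markov prediction strategies,
or \emph{rules}, $D_\theta:\XX\to\Gamma$, $\theta\in\Theta$.
Elements $z=(x,y)$ of $\ZZ:=\XX\times\YY$ are called \emph{examples}, and
\[
  \ell(\theta,z):=\lambda(D_\theta(x),y).
\]
Throughout, $\Theta$, $\XX$, $\YY$ are non-empty Polish spaces and $\ell$ is Borel.
An ordinary repeated game is the case
where $\XX$ is a singleton, $\Theta=\Gamma$, and $D_\theta\equiv\theta$.

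The Cantor set $\CC:=\{0,1\}^{\NN}$ is ordered lexicographically.
For a finite binary string $s$, let $[s]$ be the set of its infinite continuations,
and let $L_s$ and $R_s$ be the parts of $\CC$ to the left and to the right of $[s]$.
Thus $L_{s1}$ is the initial segment of $\CC$ that ends with $[s0]$.

\subsection*{Universal prediction strategies: randomized case}

Let $\PPP(\Theta)$ be the set of Borel probability measures on $\Theta$,
and put $\ell(\mu,z):=\int\ell(\theta,z)\mu(\dd\theta)$.
A \emph{proper strategy} is any function
mapping $z_1,\dots,z_{n-1}$ to a measure $\mu_n\in\PPP(\Theta)$;
Predictor draws $\theta_n$ from $\mu_n$ and outputs $D_{\theta_n}(x_n)$.
It is \emph{universal} if
\begin{equation}\label{eq:universal}
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^N
  \bigl(\ell(\mu_n,z_n)-\ell(\theta,z_n)\bigr)\le0
\end{equation}
for every $\theta\in\Theta$ and every sequence $z_1,z_2,\dots$\,.
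No uniformity in $\theta$ or in the sequence is required
(the main theorems of \cite{Vovk} are uniform in the sequence).
By the strong law of large numbers, for each sequence the inequality remains true
with $\ell(\theta_n,z_n)$ in place of $\ell(\mu_n,z_n)$,
almost surely and for all $\theta$ at once.
A \emph{subclass} is obtained by restricting $\theta$ to a non-empty Borel set;
a proper strategy for it draws from that set.

The class is \emph{regular} if each $\ell(\cdot,z)$ is of the first Baire class,
that is, a pointwise limit of a sequence of continuous functions.
Semicontinuous, c\`adl\`ag, and semi-algebraic functions all qualify.
When $\ZZ$ is countable, regularity can always be achieved
by refining the topology of $\Theta$.

We say that the class \emph{contains binary search}
if there are $\epsilon>0$ and a continuous injection
$\beta\mapsto\theta_\beta$ of $\CC$ into $\Theta$
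with one of the following two properties,
in which $\approx$ means equality to within $\epsilon/10$.
\begin{description}
\item[Steps.]
  There are numbers $b\ge a+\epsilon$ and $b'\ge a'+\epsilon$
  and, for every string $s$, examples $z_s,z'_s$ such that
  \[
    \ell(\theta_\beta,z_s)\approx
    \begin{cases}b&\text{if }\beta\in L_{s1}\\ a&\text{otherwise,}\end{cases}
    \qquad
    \ell(\theta_\beta,z'_s)\approx
    \begin{cases}a'&\text{if }\beta\in L_{s1}\\ b'&\text{otherwise.}\end{cases}
  \]
\item[Valleys.]
  There are numbers $b,b'\ge a+\epsilon$
  and, for every string $s$, an example $z_s$ such that
  \[
    \ell(\theta_\beta,z_s)\approx
    \begin{cases}
      b&\text{if }\beta\in L_s\\
      a&\text{if }\beta\in[s]\\
      b'&\text{if }\beta\in R_s.
    \end{cases}
  \]
\end{description}
In the first form Reality can answer ``too low'' or ``too high'';
in the second, ``wrong interval''.

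\begin{theorem}\label{thm:main}
  For a regular benchmark class exactly one of the following holds.
  \begin{enumerate}
  \item[(a)] The class, and each of its subclasses, has a universal proper strategy.
  \item[(b)] The class contains binary search.
  \end{enumerate}
  In case (b) there are a compact subclass and $\delta>0$
  such that every proper strategy for this subclass,
  on some sequence of examples,
  loses at least $\delta$ more than one of its rules on every round.
\end{theorem}

Any criterion in terms of forbidden patterns has to refer to subclasses,
since adding a rule that never loses makes every class trivial.

Neither form of binary search can be left out.
Consider the two patterns themselves, with losses $0$ and $1$.
In the game of steps the sets $\{\ell(\cdot,z)=0\}$ are initial or final segments,
so two of any three are nested, and there are no valleys.
In the game of valleys these sets are pairwise nested or disjoint,
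and each has finitely many supersets among them, so there are no steps.

Nor can the theorem be proved by merging countably many rules.
Let $\Theta=[0,1]$, let Reality name finite sets,
and let Predictor lose $1$ if his point is in her set and $0$ otherwise.
The uniform distribution is universal,
but every strategy with discrete $\mu_n$ can be made to lose at least $1/2$ on each round
while some $\theta$ never loses.

For a large family of classes we can also decide
whether the class itself has a universal strategy.
Call the class \emph{tame} if every sequence of functions $\ell(\cdot,z_n)$
has a pointwise convergent subsequence.
By Rosenthal's dichotomy \cite{Rosenthal},
this holds whenever the functions $\ell(\theta,\cdot)$
have finite (non-sequential) fat-shattering dimension at every scale;
in particular, it holds for semi-algebraic $\ell$.
We say that $\mu$ \emph{$\epsilon$-dominates} $\theta$ on $A\subseteq\ZZ$
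if $\ell(\mu,z)\le\ell(\theta,z)+\epsilon$ for all $z\in A$.

\begin{theorem}\label{thm:tame}
  A regular tame class has a universal proper strategy
  if and only if for every countable $A\subseteq\ZZ$ and every $\epsilon>0$
  there is a countable $M\subseteq\PPP(\Theta)$
  such that each $\theta$ is $\epsilon$-dominated on $A$ by an element of $M$.
\end{theorem}

Tameness cannot be omitted.
Let $\Theta=\ZZ=\NN^{\NN}$, with loss $1$ if $\theta\le z$ coordinatewise and $0$ otherwise.
On each countable $A$ some $\theta$ never loses, so the condition holds.
But every $\mu$ loses at least $1/2$ on some $z$, so no strategy is universal.

\subsection*{Universal prediction strategies: deterministic case}

Now let $\Gamma=[0,1]$, let $\YY$ be $\{0,1\}$ or $[0,1]$,
and let $\lambda(\gamma,y)=|\gamma-y|^p$ with $p\ge1$.
A \emph{deterministic strategy} may output any $\gamma_n\in[0,1]$
after seeing the past and $x_n$.
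It is universal if it guarantees (\ref{eq:universal})
with $\lambda(\gamma_n,y_n)$ in place of $\ell(\mu_n,z_n)$.

The class \emph{contains} a family of sets $B_s\subseteq\CC$
if there are parameters $\theta_\beta$, signals $x_s$,
numbers $c$ and $\delta>0$, and a sign $\sigma=\pm1$ such that
$\sigma(D_{\theta_\beta}(x_s)-c)$ is at least $\delta$ for $\beta\in B_s$
and at most $-\delta$ for $\beta\notin B_s$.
We call the family $B_s=L_{s1}$ the \emph{step functions}
and the family $B_s=[s]$ the \emph{truncations}.
Both can be recognized in \cite{Vovk}.
Rules of the first kind are the simplest discontinuous elements of Skorokhod's space,
and a rule of the second kind tests
whether the signal is one of the finite binary approximations to $\beta$.

\begin{theorem}\label{thm:regression}
  Suppose $D_\theta(x)$ is a Borel function of $(\theta,x)$.
  The following are equivalent.
  \begin{enumerate}
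  \item[(a)] There is a universal deterministic strategy.
  \item[(b)] The restriction of the class to any countable set of signals
    is separable in the uniform metric.
  \item[(c)] The class contains neither the step functions nor the truncations.
  \end{enumerate}
  If these conditions hold and the class is regular,
  there is also a universal proper strategy.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof-main}

Suppose first that the class contains binary search.
Consider the subclass $\{\theta_\beta\}$, identified with $\CC$.
Reality keeps a string $s$, initially empty.
In the case of steps, she plays $z_s$ and replaces $s$ by $s1$ if $\mu_n(L_{s1})\ge1/2$;
otherwise she plays $z'_s$ and replaces $s$ by $s0$.
In the case of valleys, she replaces $s$ by $t\in\{s0,s1\}$ with $\mu_n([t])\le1/2$
and plays $z_t$.
Her strings converge to some $\beta$, and on every round
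$\ell(\mu_n,z_n)-\ell(\theta_\beta,z_n)\ge\epsilon/2-2\epsilon/10$.
This proves the last statement and shows that (a) and (b) exclude each other.

A Borel subset of $\Theta$ carries a finer Polish topology
with the same Borel sets (\cite{Kechris}, 13.1),
and refining the topology preserves regularity.
So it remains to prove that a regular class
without a universal proper strategy contains binary search.

Given a $\sigma$-ideal of subsets of $\Theta$,
we call its members \emph{small} and other sets \emph{large}.
For a large set $P$, let $\up(P,z)$ and $\low(P,z)$
be the essential supremum and infimum of $\ell(\cdot,z)$ on $P$ modulo small sets.
The $\sigma$-ideal is \emph{$\epsilon$-separating} if $\Theta$ is large
and, for all large Borel sets $P_0,\dots,P_k$
and every probability vector $(w_1,\dots,w_k)$, there is $z$ with
\begin{equation}\label{eq:separating}
  \sum_{j=1}^k w_j\,\up(P_j,z)\ge\low(P_0,z)+\epsilon.
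\end{equation}
It is \emph{separating} if this holds for some $\epsilon>0$.
We first construct a separating $\sigma$-ideal
and then extract binary search from it.

\subsection*{Compressible sets}

Call $P\subseteq\Theta$ \emph{$\epsilon$-compressible}
if there is a function $\Phi(j;z_1,\dots,z_m)\in\PPP(\Theta)$,
defined for $j\in\NN$ and all finite sequences of examples (including the empty one),
with the following property.
For every $\theta\in P$ and every $A\subseteq\ZZ$,
there are $j$ and $z_1,\dots,z_m\in A$
such that $\Phi(j;z_1,\dots,z_m)$ $\epsilon$-dominates $\theta$ on $A$.

\begin{lemma}\label{lem:ideal}
  \begin{enumerate}
  \item[(a)] The $\epsilon$-compressible sets form a $\sigma$-ideal $\III_\epsilon$.
  \item[(b)] If $P\notin\III_\epsilon$ and $\mu\in\PPP(\Theta)$,
    then $\ell(\mu,z)>\low(P,z)+\epsilon$ for some $z$,
    the essential infimum being taken modulo $\III_\epsilon$.
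  \item[(c)] If $\Theta\in\III_\epsilon$ for all $\epsilon>0$,
    there is a universal proper strategy.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (a), countably many functions $\Phi$ can be combined into one
  by means of the argument $j$.

  If (b) fails for $\mu$, each set
  $P_z:=\{\theta\in P:\ell(\theta,z)<\ell(\mu,z)-\epsilon\}$
  is compressible, say by $\Phi_z$.
  Put $\Phi(j;\emptyset):=\mu$ and
  $\Phi(j;z,z_1,\dots,z_m):=\Phi_z(j;z_1,\dots,z_m)$.
  Given $\theta\in P$ and $A$,
  either $\mu$ $\epsilon$-dominates $\theta$ on $A$
  or $\theta\in P_z$ for some $z\in A$.
  Hence $\Phi$ compresses $P$, a contradiction.

  For (c) we use experts that guess the informative rounds, as in \cite{BPS}.
  Let $\Phi_i$ compress $\Theta$ for $\epsilon=1/i$.
  The expert indexed by $(i,j,n_1,\dots,n_m)$ plays a fixed measure
  until rounds $n_1,\dots,n_m$ are over,
  and plays $\Phi_i(j;z_{n_1},\dots,z_{n_m})$ afterwards.
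  Take $A=\{z_1,z_2,\dots\}$.
  For every $\theta$ and $i$, some expert's loss is at most
  $\ell(\theta,z_n)+1/i$ for all large $n$.

  Number the experts by $k=1,2,\dots$, and let $l_n^{(k)}\in[0,1]$ be their losses.
  Kalnishkan and Vyugin's Weak Aggregating Algorithm \cite{KV}
  uses probabilities $p_n^{(k)}$ proportional to
  $2^{-k}\exp(-n^{-1/2}\sum_{t<n}l_t^{(k)})$.
  By \cite{Vovk}, Lemma 2, it guarantees, for all $N$ and $K$,
  \begin{equation}\label{eq:WAA}
    \sum_{n=1}^N\sum_{k=1}^\infty p_n^{(k)}l_n^{(k)}
    \le\sum_{n=1}^N l_n^{(K)}+(e+K\ln2)\sqrt N.
  \end{equation}
  Mixing the experts' measures with these probabilities gives (\ref{eq:universal}).
\end{proof}

\subsection*{From category to measure}

To deduce (\ref{eq:separating}) from Lemma \ref{lem:ideal}(b),
we need a measure that does as well as a typical point of $P_j$
on all the uncountably many examples simultaneously.
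The next lemma is the only place where regularity is essential.

\begin{lemma}\label{lem:transfer}
  Let the class be regular, and let a Borel set $P$ be large for some $\sigma$-ideal.
  Suppose no $\mu\in\PPP(\Theta)$ satisfies
  \begin{equation}\label{eq:typical}
    \ell(\mu,z)\le\up(P,z)\quad\text{for all }z\in\ZZ.
  \end{equation}
  Then the class is not tame,
  and there is a (possibly different) separating $\sigma$-ideal.
\end{lemma}

\begin{proof}
  Give $P$ a finer Polish topology with the same Borel sets
  and remove from it the union of all small open sets, which is small.
  We may thus assume that $P$ is Polish and its non-empty open subsets are large.
  Small closed subsets of $P$ are then nowhere dense.
  The set $\{\theta\in P:\ell(\theta,z)>\up(P,z)\}$ is small
  and, by regularity, $F_\sigma$; hence it is meagre.
  Therefore
  \[
    c(z):=\min\bigl\{r:\{\theta\in P:\ell(\theta,z)>r\}\text{ is meagre}\bigr\}
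    \le\up(P,z).
  \]
  The function $c$ is Borel (\cite{Kechris}, 16.1),
  and so is $h(\theta,z):=(\ell(\theta,z)-c(z))^+$.
  Each $h(\cdot,z)$ vanishes on a comeagre subset of $P$.
  On the other hand, since (\ref{eq:typical}) fails,
  every probability measure on $P$ gives some $h(\cdot,z)$ a positive integral.

  Fix a complete metric $d\le1$ on $P$.
  For a Borel set $U\subseteq[0,1]$ of positive Lebesgue measure,
  let $\Omega(U)$ be the Polish space of measurable maps $f:U\to P$, modulo null sets,
  with the metric $\int_U d(f(t),f'(t))\,\dd t$.
  Write $\Omega:=\Omega([0,1])$.
  If $O\subseteq P$ is open and dense, then so is the set of $f\in\Omega(U)$
  for which $\{t:f(t)\notin O\}$ has measure less than $1/k$.
  It follows that, for each $z$,
  \begin{equation}\label{eq:generic}
    h(f,z)=0\text{ a.e.\ for comeagre many }f\in\Omega(U),
  \end{equation}
  where $h(f,z)$ is the function $t\mapsto h(f(t),z)$.

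  The map $(f,z)\mapsto h(f,z)$ from $\Omega\times\ZZ$ to $L^1[0,1]$ is Borel:
  this is true for bounded continuous $h$
  and is preserved by bounded pointwise limits.
  By the Jankov--von Neumann theorem (\cite{Kechris}, 18.1 and 21.6)
  there is a Baire measurable $\zeta:\Omega\to\ZZ$ such that
  $H(f):=h(f,\zeta(f))$ is non-zero for all $f$.
  Both $\zeta$ and $H$ are continuous when restricted to some dense $G_\delta$ set
  $G\subseteq\Omega$ (\cite{Kechris}, 8.38).

  Let $U_n$ be the set of $t$ whose $n$th binary digit is $1$.
  For $f,f'\in\Omega$, let $f*_nf'$ be equal to $f$ on $U_n$ and to $f'$ elsewhere.
  Let $W_n$ be the Borel set of pairs $(f,f')$ such that
  \[
    f*_nf'\in G
    \quad\text{and}\quad
    h\bigl(f,\zeta(f*_nf')\bigr)=0\text{ a.e.\ outside }U_n.
  \]
  The map $(f,f')\mapsto(f*_nf',\,f|_{U_n^c},\,f'|_{U_n})$
  is a homeomorphism of $\Omega^2$ onto $\Omega\times\Omega(U_n^c)\times\Omega(U_n)$.
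  So $W_n$ is comeagre, by (\ref{eq:generic})
  and the Kuratowski--Ulam theorem (\cite{Kechris}, 8.41).
  By the same theorem there is $f\in G$
  at which the sections of all the $W_n$ are comeagre.
  Choose $f'_n\to f$ with $(f,f'_n)\in W_n$,
  and put $g_n:=f*_nf'_n$ and $z_n:=\zeta(g_n)$.
  Then $g_n\to f$ within $G$, and so
  \begin{equation}\label{eq:oscillation}
    h(f,z_n)=H(g_n)\mathbf{1}_{U_n}\text{ a.e.},
    \qquad
    H(g_n)\to H(f)\ne0\text{ in }L^1.
  \end{equation}

  The functions $H(f)\mathbf{1}_{U_n}$ converge weakly to $H(f)/2$
  and stay at distance $\|H(f)\|_1/2$ from it.
  Hence no subsequence of $h(f,z_n)$ converges in $L^1$.
  As the numbers $c(z_n)$ are bounded,
  no subsequence of $\ell(\cdot,z_n)$ converges pointwise,
  and the class is not tame.

  Choose $\epsilon>0$ such that $T:=\{t:H(f)(t)>2\epsilon\}$ has positive measure.
  Declare $B\subseteq\Theta$ small if $T\cap f^{-1}(B)$ is null.
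  If a Borel set $B$ is large in this sense,
  the proportion of $T\cap f^{-1}(B)$ covered by $U_n$ tends to $1/2$.
  By (\ref{eq:oscillation}), for all large $n$,
  \[
    \low(B,z_n)\le c(z_n),
    \qquad
    \up(B,z_n)\ge c(z_n)+\epsilon.
  \]
  The new $\sigma$-ideal is therefore $\epsilon$-separating.
\end{proof}

Suppose there is no universal proper strategy.
By Lemma \ref{lem:ideal}(c), $\Theta\notin\III_\epsilon$ for some $\epsilon>0$.
If every Borel set $P\notin\III_\epsilon$ has a measure $\mu_P$
satisfying (\ref{eq:typical}),
then Lemma \ref{lem:ideal}(b), applied to $P_0$ and $\sum_jw_j\mu_{P_j}$,
shows that $\III_\epsilon$ is separating.
Otherwise Lemma \ref{lem:transfer} provides another separating $\sigma$-ideal.
Theorem \ref{thm:main} is thus reduced to the following statement,
which does not assume regularity.

\begin{proposition}\label{prop:search}
  If there is a separating $\sigma$-ideal, the class contains binary search.
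\end{proposition}

\subsection*{From a separating $\sigma$-ideal to binary search}

For the rest of this section fix a $4\epsilon$-separating $\sigma$-ideal.

A \emph{cell} is a large Borel set equipped with a complete separable metric
whose topology refines that of $\Theta$ and has the same Borel sets.
A cell $(P',d')$ is a \emph{subcell} of $(P,d)$
if $P'\subseteq P$ and $d'\ge d$ on $P'$.
Two facts hold for any $\sigma$-ideal.
\begin{enumerate}
\item[(C1)]
  Every large Borel subset $B$ of a cell $(P,d)$ contains a subcell,
  of arbitrarily small diameter, on which a given real Borel function is continuous.

  Indeed, refine the topology of $P$
  so that $B$ is clopen and the function is continuous (\cite{Kechris}, 13.11).
  Add $d$ to a complete metric for the new topology,
  and cover $B$ by countably many closed balls of small radius.
  One of them is large.
\item[(C2)]
  A sequence of successive subcells with diameters tending to $0$
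  has exactly one common point.

  Indeed, a sequence of points chosen from these cells
  is eventually in each of them and is Cauchy in its metric,
  and all the limits coincide.
\end{enumerate}

\begin{lemma}\label{lem:cantor}
  There are a continuous injection $\beta\mapsto\theta_\beta$ of $\CC$ into $\Theta$
  and a set $\ZZ_0\subseteq\ZZ$ such that:
  \begin{enumerate}
  \item[(a)] $\ell(\theta_\beta,z)$ is continuous in $\beta$ for each $z\in\ZZ_0$;
  \item[(b)] if $\beta$ is outside the support of $\nu\in\PPP(\CC)$, then
    $\int\ell(\theta_\alpha,z)\nu(\dd\alpha)\ge\ell(\theta_\beta,z)+\epsilon$
    for some $z\in\ZZ_0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Singletons are small, by (\ref{eq:separating}) with $k=1$ and $P_0=P_1$.
  So every cell has at least two points all of whose neighbourhoods are large,
  and hence has two disjoint subcells.

  We construct cells $P_s$ level by level, starting from $P_\emptyset:=\Theta$.
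  At level $n\ge1$, choose in each cell of the previous level
  two disjoint subcells of diameter at most $2^{-n}$.
  Then go through all pairs $(s,w)$, where $|s|=n$
  and $w$ belongs to a finite $\epsilon$-net, in the $\ell^1$ norm,
  of the probability vectors indexed by the other strings $t$ of length $n$.
  For each pair, take $z$ such that the current cells satisfy
  $\sum_tw_t\,\up(P_t,z)\ge\low(P_s,z)+4\epsilon$, and put $z$ into $\ZZ_0$.
  Using (C1), replace $P_s$ by a subcell on which $\ell(\cdot,z)<\low(P_s,z)+\epsilon$,
  and each $P_t$ by a subcell on which $\ell(\cdot,z)>\up(P_t,z)-\epsilon$,
  making $\ell(\cdot,z)$ continuous on all of them.

  Let $\theta_\beta$ be the common point of the cells along $\beta$.
  The map $\beta\mapsto\theta_\beta$ is injective,
  and it is continuous from $[s]$ to $P_s$ with its own metric.
  This gives (a).
  For (b), take a prefix $s$ of $\beta$ with $\nu([s])=0$
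  and the vector $w$ of the net closest to $(\nu([t]))_t$.
  The corresponding $z$ works,
  since each of the three approximations costs at most $\epsilon$.
\end{proof}

From now on we write $\ell(\beta,z)$ for $\ell(\theta_\beta,z)$.
A \emph{perfect} set is a non-empty closed subset of $\CC$ without isolated points.
Cover $[0,1]$ by finitely many open intervals of length $\epsilon/40$.
A \emph{type} is a triple $(I_-,I_0,I_+)$ of these intervals.
It is \emph{falling} if the centre of $I_-$ exceeds that of $I_0$ by at least $\epsilon/4$,
and \emph{rising} if the centre of $I_+$ does.

A type is \emph{realized} at $(F,\beta)$, where $F\subseteq\CC$ is finite,
if there is $z\in\ZZ_0$ such that $\ell(\beta,z)\in I_0$
and, for all $\alpha\in F$,
\[
  \alpha<\beta\implies\ell(\alpha,z)\in I_-,
  \qquad
  \alpha>\beta\implies\ell(\alpha,z)\in I_+.
\]
A \emph{star} of this type is a pair $(C,\beta)$
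such that $C$ is perfect, $\beta$ is a limit of points of $C$ from both sides,
and the type is realized at $(F,\beta)$ for every finite $F\subseteq C$.
Replacing $C$ by a relatively clopen subset containing $\beta$ again gives a star.

The next proof uses weak compactness in the manner of Pt\'ak's lemma \cite{Ptak}.
For a related passage from averages to perfect sets, see \cite{DK}.

\begin{lemma}\label{lem:star}
  Every perfect set $P$ contains a star of a falling type and a star of a rising type.
\end{lemma}

\begin{proof}
  By symmetry it suffices to find the former.
  Choose $\beta\in P$ that is a limit of points of $P$ from both sides;
  all but countably many points of $P$ are such.
  Let $A_1,A_2,\dots$ be the non-empty sets $P\cap[s0]$
  with $s1$ a prefix of $\beta$.
  They are perfect, lie to the left of $\beta$, and converge to $\beta$.
  Define $A'_1,A'_2,\dots$ similarly on the right.
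  Choose non-atomic probability measures $\nu_n$ on $A_n$ and $\nu'_n$ on $A'_n$,
  and put
  \[
    \nu:=\sum_n2^{-n}(\nu_n+\nu'_n),
    \qquad
    v_n(z):=\int\ell(\alpha,z)\nu_n(\dd\alpha)-\ell(\beta,z).
  \]

  Let $V$ be the closure of $\{(v_n(z))_n:z\in\ZZ_0\}$
  in the compact metrizable space $[-1,1]^{\NN}$.
  Some $v\in V$ has $v_n>3\epsilon/4$ for infinitely many $n$.
  Otherwise the functions $v\mapsto(v_n-3\epsilon/4)^+$ would tend to $0$
  pointwise on $V$, and hence weakly in $C(V)$.
  By Mazur's theorem a finite convex combination of them
  would be less than $\epsilon/4$ everywhere,
  and the same combination of the $\nu_n$ would contradict Lemma \ref{lem:cantor}(b).

  Choose $z_k\in\ZZ_0$ whose vectors converge to this $v$.
  For infinitely many $n$ we then have, for all large $k$,
  \begin{equation}\label{eq:high}
    \nu_n\{\alpha:\ell(\alpha,z_k)>\ell(\beta,z_k)+\epsilon/2\}\ge\epsilon/4.
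  \end{equation}
  Passing to a subsequence, we may assume that all $\ell(\beta,z_k)$ lie in one interval $I_0$
  and that, for each interval $I$ of the cover,
  the indicators of $\{\ell(\cdot,z_k)\in I\}$
  converge weakly in $L^2(\nu)$ to a function $u_I\ge0$.
  By (\ref{eq:high}), there is an interval $I_-$,
  with centre at least $\epsilon/4$ above that of $I_0$,
  such that $\{u_{I_-}>0\}$ meets infinitely many $A_n$ in sets of positive measure.
  Since $\sum_Iu_I\ge1$, there is $I_+$
  such that $\{u_{I_+}>0\}$ meets infinitely many $A'_n$ in sets of positive measure.

  Choose a compact set of positive measure in each of these intersections,
  and list the chosen sets as $B_1,B_2,\dots$\,.
  Let $J_i$ be $I_-$ or $I_+$ according to the side of $\beta$ on which $B_i$ lies.
  By weak convergence, every subset of $B_i$ of positive measure
  meets $\{\ell(\cdot,z_k)\in J_i\}$ in a set of positive measure for all large $k$.

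  We now maintain a finite family of compact sets of positive measure.
  At stage $m$, add $B_m$ to the family,
  and replace each member by two disjoint compact subsets
  of positive measure and diameter at most $1/m$.
  Then choose one $k$ that is large enough for all the members,
  and shrink them so that $\ell(\cdot,z_k)\in J_i$ on those inside $B_i$.
  In the limit we obtain perfect sets $C_i\subseteq B_i$.
  The example chosen at stage $m$ realizes $(I_-,I_0,I_+)$ at $(F,\beta)$
  for all finite $F\subseteq C_1\cup\dots\cup C_m$.
  So $C:=\{\beta\}\cup\bigcup_iC_i$ gives the required star.
\end{proof}

A star has only one centre.
To make every point a centre we use the following case
of Blass's polarized partition theorem \cite{Blass}.
\begin{quote}
  Let $Q_1,\dots,Q_k$ be perfect sets, and fix $j$.
  Suppose the tuples consisting of two points $\alpha<\alpha'$ of $Q_j$
  and one point of each other $Q_i$
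  are coloured by a locally constant function with finitely many values.
  Then the colour becomes constant
  when the $Q_i$ are replaced by suitable perfect subsets.
\end{quote}
(This case follows from the Halpern--L\"auchli theorem,
after thinning the trees so that the colour depends only on the node
at which $\alpha$ and $\alpha'$ split
and on the nodes of the same level in the other trees.)

\begin{lemma}\label{lem:ramsey}
  Suppose every perfect subset of a perfect set $P$ contains a star of a given type.
  Then there is a perfect $Q\subseteq P$ such that this type is realized
  at $(F,\beta)$ for all finite $F\subseteq Q$ and all $\beta\in Q$.
\end{lemma}

\begin{proof}
  All stars in this proof have the given type.
  A \emph{frame} is a tuple of perfect sets $Q_1<\dots<Q_k$,
  each entirely to the left of the next, one of which is marked.
  A \emph{subframe} is obtained by replacing each set by a perfect subset.
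  A frame is \emph{occupied} if there is a star $(C,\beta)$
  such that $C\subseteq\bigcup_iQ_i$, $C$ meets every $Q_i$,
  and $\beta$ is in the marked set.
  It is \emph{rich} if all its subframes are occupied.
  Being rich and being unoccupied both pass to subframes,
  and every frame has a subframe with one of these two properties.

  Shrinking finitely many times at each level, we can therefore construct
  perfect sets $P_s$, with $P_\emptyset=P$,
  with $P_{s0}<P_{s1}$ inside $P_s$, and with diameters tending to $0$,
  so that every frame formed from some of the sets of one level is rich or unoccupied.
  Let $K:=\bigcap_n\bigcup_{|s|=n}P_s$.
  Call a finite subset of $K$ with one marked point \emph{rich}
  if the sets $P_s$ containing its points form a rich frame
  at some level that separates these points (equivalently, at every such level).
  This property is locally constant. We need two observations.
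  \begin{enumerate}
  \item[(i)]
    If $(C,\beta)$ is a star in $K$,
    every finite subset of $C$ with marked point $\beta$ is rich.
    Indeed, a relatively clopen part of $C$ occupies the corresponding frame.
  \item[(ii)]
    A frame of subsets $Q_i$ of $K$ is occupied if it has a rich transversal
    (one point from each set, with the inherited mark).
    Indeed, intersecting the $Q_i$ with the sets $P_s$ containing these points
    gives a subframe of a rich frame.
  \end{enumerate}

  Call a tuple $Q_1<\dots<Q_k$ of perfect subsets of $K$ \emph{good}
  if all its transversals are rich, whichever point is marked.
  Goodness passes to perfect subsets,
  and the tuple consisting of $K$ alone is good by the hypothesis of the lemma.

  We claim that, after shrinking,
  any set $Q_j$ of a good tuple can be split in two so that the tuple stays good.
  Colour each choice of two points of $Q_j$ and one point of every other $Q_i$
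  by the set of those of its $k+1$ markings that are rich.
  Shrink the sets, by Blass's theorem, so that the colour is constant.
  Consider any marking, and let $Q_i$ be the set in which its marked point lies.
  By (ii), the tuple with $Q_i$ marked is occupied by a star $(C,\beta)$.
  We can choose the $k+1$ points in $C$ with $\beta$ in the marked position:
  the set $C\cap Q_j$ is perfect,
  and for $i=j$ it has points on both sides of $\beta$.
  By (i), the marking belongs to the constant colour.
  Thus all markings do,
  and replacing $Q_j$ by any two perfect subsets $Q'<Q''$ gives a good tuple.

  Further, given a good tuple and $i$, observation (ii) provides $z\in\ZZ_0$
  realizing the type at some transversal with centre in $Q_i$.
  By continuity we can shrink the sets so that $\ell(\cdot,z)$ takes values
  in $I_0$ on $Q_i$, in $I_-$ on the sets to its left,
  and in $I_+$ on the sets to its right.

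  Starting from $K$, repeat the following:
  split all the sets in turn, make their diameters at most half the previous maximum,
  and carry out the last shrinking for every $i$.
  The limit is the required set $Q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:search}]
  There are a falling type and a perfect set
  all of whose perfect subsets contain a star of that type.
  Otherwise we could shrink once for each of the finitely many falling types
  and contradict Lemma \ref{lem:star}.
  Apply Lemma \ref{lem:ramsey},
  and then repeat the argument for rising types inside the resulting set.
  We obtain a perfect set $Q$ in which
  a falling type, with centres $(l,m,r)$,
  and a rising type, with centres $(l',m',r')$,
  are both realized at every $(F,\beta)$.
  Here $l-m\ge\epsilon/4$ and $r'-m'\ge\epsilon/4$.
  We find binary search with $\epsilon':=\epsilon/8$ in place of $\epsilon$;
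  the intervals of the cover have radius $\epsilon'/10$.

  Construct, level by level, non-empty relatively clopen sets $Q_s\subseteq Q$,
  with $Q_{s0}<Q_{s1}$ inside $Q_s$ and diameters tending to $0$.
  They define an increasing continuous injection of $\CC$ into $Q$.
  At each level choose points $\alpha_t\in Q_t$, none of them the largest in its set,
  and let $F$ be the set of these points.

  If $r-m\ge\epsilon'$, let $z_t$ realize the falling type at $(F,\alpha_t)$.
  Shrink all the sets of this level around their chosen points,
  so that the values of each $\ell(\cdot,z_t)$ stay in the same intervals on the whole sets.
  This produces valleys.
  If $l'-m'\ge\epsilon'$, do the same with the rising type.

  In the remaining case $l-r>\epsilon'$ and $r'-l'>\epsilon'$.
  For each pair $s0,s1$ of the current level,
  take $\beta\in Q$ strictly between $\alpha_{s0}$ and $\alpha_{s1}$.
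  Let $z_s$ and $z'_s$ realize the two types at $(F,\beta)$, and shrink as before.
  This produces steps, with $(b,a)=(l,r)$ and $(a',b')=(l',r')$.
\end{proof}

\section{Proof of Theorem \ref{thm:tame}}
\label{sec:proof-tame}

Necessity is a version of the locking-sequence argument of Blum and Blum \cite{Blum}.
We may assume $A\ne\emptyset$.
Let $M$ be the countable set of the moves that a universal strategy makes
after finite sequences of examples from $A$.
If no element of $M$ $\epsilon$-dominated $\theta$ on $A$,
Reality could choose $z_n\in A$ with $\ell(\mu_n,z_n)>\ell(\theta,z_n)+\epsilon$
on every round, contradicting (\ref{eq:universal}).

For sufficiency, suppose there is no universal proper strategy,
and take $\epsilon>0$ with $\Theta\notin\III_\epsilon$.
We claim that for every Borel set $P\notin\III_\epsilon$,
countably many of the sets
\[
  B_z:=\{\mu\in\PPP(\Theta):\ell(\mu,z)>\low(P,z)+\epsilon\},
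  \quad z\in\ZZ,
\]
cover $\PPP(\Theta)$.

Regard $\PPP(\Theta)$, with the topology of weak convergence, as a new parameter space.
It is Polish, and the function $\ell(\mu,z)$ is Borel (\cite{Kechris}, 17.23 and 17.25).
By dominated convergence, the new class is regular and tame.
If the claim fails, $\PPP(\Theta)$ is large for the $\sigma$-ideal generated by the $B_z$,
and modulo this $\sigma$-ideal the essential supremum of $\mu\mapsto\ell(\mu,z)$
is at most $\low(P,z)+\epsilon$.
By Lemma \ref{lem:transfer} and tameness,
there is a probability measure on $\PPP(\Theta)$ whose barycentre $\mu$ satisfies
$\ell(\mu,z)\le\low(P,z)+\epsilon$ for all $z$.
This contradicts Lemma \ref{lem:ideal}(b) and proves the claim.
Let $A_P$ be the countable set of examples that it provides.

By (C1), there is a countable family of cells that contains $\Theta$
and has the following closure property.
For each member $P$, each $z\in A_P$, and each $k$,
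it contains a subcell of $P$ of diameter at most $1/k$
on which $\ell(\cdot,z)<\low(P,z)+\epsilon/2$.
Let $A$ be the union of the sets $A_P$ over this family.

Given any $\mu_1,\mu_2,\dots$,
we can choose successive subcells $P_k$ from the family, of diameter at most $1/k$,
and examples $z_k\in A$
such that $\ell(\mu_k,z_k)>\ell(\theta,z_k)+\epsilon/2$ for all $\theta\in P_k$.
By (C2) these cells have a common point,
and no $\mu_k$ $(\epsilon/2)$-dominates it on $A$.
So the condition of the theorem fails.

\section{Proof of Theorem \ref{thm:regression}}
\label{sec:proof-regression}

Assume (a), and let $A$ be a non-empty countable set of signals.
After each finite sequence of examples from $A\times\{0,1\}$,
the strategy acts as a rule $E:\XX\to[0,1]$.
As in Section \ref{sec:proof-tame}, for every $\theta$ and $\epsilon>0$
one of these countably many rules satisfies
$\lambda(E(x),y)\le\lambda(D_\theta(x),y)+\epsilon^p$ on $A\times\{0,1\}$.
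Since $(u+d)^p-u^p\ge d^p$ for $u,d\ge0$,
this gives $|E-D_\theta|\le\epsilon$ on $A$, and (b) follows.

Condition (b) implies (c), because in either pattern the rules $D_{\theta_\beta}$
are at distance at least $2\delta$ from each other on the countable set $\{x_s\}$.

Assume (c). We use the construction of Section \ref{sec:proof-main}
with $\XX\times\{0,1\}$ as the set of examples,
with all rules $E:\XX\to[0,1]$ in place of the measures $\mu$,
and with the auxiliary loss
\[
  \ell(E,(x,0)):=E(x)/3,
  \quad
  \ell(E,(x,1)):=1-E(x)/3,
  \quad
  \ell(\theta,z):=\ell(D_\theta,z).
\]
Parts (a) and (b) of Lemma \ref{lem:ideal} hold with the same proofs.

Suppose $\Theta\notin\III_\epsilon$ for some $\epsilon>0$.
For a large set $P$, let $E_P(x)$ be the essential supremum of $D_\theta(x)$ over $\theta\in P$.
Then $\ell(E_P,z)\le\up(P,z)$ for all $z$.
As $\ell$ is affine in $E$, the $\sigma$-ideal $\III_\epsilon$ is separating,
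and Proposition \ref{prop:search} gives steps or valleys,
with examples $z_s=(x_s,y_s)$.
Each function $\ell(\cdot,z_s)$ takes a value $\approx a$,
whereas the ranges for $y=0$ and $y=1$ are $1/3$ apart.
Hence all the $y_s$ are equal,
and the class contains the step functions or the truncations, contrary to (c).

Therefore $\Theta\in\III_\epsilon$ for all $\epsilon>0$.
Apply the definition of compressibility to the set $\{x_1,x_2,\dots\}\times\{0,1\}$,
and let the experts of Lemma \ref{lem:ideal}(c) guess the labels as well as the rounds.
We obtain countably many experts such that,
for every $\theta$, every $\epsilon>0$, and every sequence of signals,
one of them predicts to within $3\epsilon$ of $D_\theta(x_n)$ for all large $n$.
Average their predictions with the probabilities in (\ref{eq:WAA}),
computed for the loss function $\lambda$.
Since $\lambda$ is convex and Lipschitz in the prediction,
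this strategy is universal, which is (a).

Finally, binary search for the original loss function
would give uncountably many rules
whose losses are uniformly separated on a countable set of examples.
This is excluded by (b),
so the last statement follows from Theorem \ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

We do not know whether Theorem \ref{thm:main} holds for all bounded Borel losses.
Regularity was needed only in the first paragraph of the proof of Lemma \ref{lem:transfer},
and the equivalences in Theorem \ref{thm:regression} do without it.

Our strategies are obtained with the help of the axiom of choice
and come with no rate of convergence.
It would be useful to have explicit strategies and rates
for semi-algebraic games that contain no binary search.

\end{document}
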